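# Discarded Architectures and the Implicit Bias of Weight-Sharing

Claude

*Autonomous unpublished manuscript*

## Abstract

Weight-sharing methods for neural architecture search (NAS) train many architectures together and then keep one. We ask whether the discarded architectures still determine the weights of the winner, and show that the answer depends on the geometry of the architecture update. We study single-level search over stochastic relaxations of homogeneous networks with the exponential loss. Under exponentiated gradient (GAEA), the weights approach KKT points of the max-margin problem for the surviving architectures alone. Under gradient descent on softmax logits, once a deep supernet fits all architectures with enough margin, all of their constraints persist, even for architectures whose probability vanishes. For linear supernets the limit is a soft-margin SVM whose penalty is set by the boundary curvature of the mirror map. Finally, we give a two-operation problem on which both methods, at all step-size ratios, select the same architecture and fit the data, yet have test errors zero and nearly one.

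## 1 Introduction

Weight-sharing NAS trains one set of weights for many architectures while moving probability toward those that perform well (Pham et al., 2018; Xie et al., 2019). Li et al. (2021) proposed analyzing this as single-level empirical risk minimization, whose output is an architecture together with its weights. They introduced GAEA, which replaces softmax logits by exponentiated gradient on the simplex. They bounded its time to stationarity and argued that its sparse iterates reduce the damage done by discretization. However, when the supernet can fit the data, the loss tends to zero along many directions, and stationarity does not say which predictor is returned.

We ask: *once search has put almost all probability on one architecture, do the discarded architectures still determine its weights?* One might expect not, since their coefficients in the objective vanish. But the winner's loss vanishes too, so a rare architecture can keep supplying a constant fraction of the gradient. Whether it does is decided by the geometry. Our contributions are as follows:

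1. We prove that on homogeneous supernets of any depth, with any pattern of sharing, GAEA approaches KKT points of a max-margin problem in which discarded operations do not appear.
2. We show that softmax and barrier geometries keep the constraints of *every* architecture at depth two or more. From depth three on, they do not even become sparse.
3. For linear supernets we determine the limit for a general separable mirror map. It depends on the map through a single number $\kappa\in[0,\infty]$, and is always the standalone SVM if and only if $\kappa=0$.
4. We prove that on generic linear supernets with one categorical decision, GAEA ends at a single architecture. We also separate GAEA from softmax in test error.

**Related Work.** Interference between architectures is well documented empirically (Bender et al., 2018), and matters most when the shared weights are deployed without retraining (Hu et al., 2020). Analyses of bias in NAS have concentrated on which operation is chosen (Zhou et al., 2020; Wang et al., 2021). We know of no earlier characterization of the limiting weights.

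Margin maximization by gradient methods is due to Soudry et al. (2018) for linear models and Lyu & Li (2020) for homogeneous networks. We follow the latter's strategy of finding a monotone smoothed margin, and use normalized losses as dual variables as in Ji & Telgarsky (2021). Later extensions treat quasi-homogeneous models (Kunin et al., 2023), near-homogeneous models (Cai et al., 2025), and mirror flows on the weights (Jacobs & Montúfar, 2026). Softmax search is Euclidean gradient flow on a near-homogeneous model, so its margin characterizations below are close to what the theory of Cai et al. gives. GAEA and the other flows on the simplex fall outside these frameworks.

The closest results in spirit say that reweighting the terms of the loss does not change the implicit bias, both for fixed weights (Xu et al., 2021) and for weights with positive limits (Zhai et al., 2023). Architecture search lies in the case they exclude, where the weights tend to zero.

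## 2 The Weight-Sharing Margin Problem

### 2.1 Single-Level Search on Separable Data

An architecture $a\in\mathcal A=O^E$ assigns one of $|O|\ge2$ operations to each edge. Given data $(x_i,y_i)_{i\le n}$ with $y_i=\pm1$ and shared weights $w\in\mathbb R^d$, write $h_{a,i}(w)=y_ih_{w,a}(x_i)$.

**Assumption 1.** Each $h_{a,i}$ is locally Lipschitz and positively homogeneous of the same integer degree $m\ge1$. It obeys the chain rule: along any absolutely continuous curve, for almost every $t$, we have $\frac{d}{dt}h_{a,i}(w)=\langle v,\dot w\rangle$ for all Clarke subgradients $v\in\partial h_{a,i}(w)$.

This covers bias-free ReLU networks with $m$ weight layers (Lyu & Li, 2020). The stochastic relaxation samples $a$ with probability $p_\theta(a)=\prod_e\theta_{e,a_e}$, where each $\theta_e$ lies in a simplex. The single-level objective is
$$f(w,\theta)=\sum_{a,i}p_\theta(a)e^{-h_{a,i}(w)}.$$
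We work in continuous time $t\in[0,\infty)$, with $\theta(0)$ in the relative interior. The weights follow $\dot w=\sum_{a,i}p_\theta(a)e^{-h_{a,i}}v_{a,i}$ with $v_{a,i}\in\partial h_{a,i}(w)$. Let $\eta>0$ be the ratio of the architecture step-size to the weight step-size. We compare two kinds of update:

- **Softmax:** $\theta_e=\operatorname{softmax}(z_e)$ and $\dot z=-\eta\nabla_zf$.
- **Mirror flow** with distance-generating function (DGF) $\sum_{e,o}\psi(\theta_{e,o})$: here $\psi''(\theta_{e,o})\dot\theta_{e,o}=\eta(\lambda_ef-\partial_{e,o}f)$, where $\lambda_e$ keeps $\theta_e$ normalized.

We assume that $\psi\in C^2(0,1]$, that $\psi''>0$, that $\psi'(0^+)=-\infty$, and that the following limit exists:
$$\kappa=\lim_{s\to0}s^2\psi''(s)\in[0,\infty].$$
**GAEA** is the case $\psi(s)=s\log s$. It has $\kappa=0$, as do the Tsallis entropies $-s^\beta$ with $0<\beta<1$. The log-barrier has $\kappa=1$, and the barrier $1/s$ has $\kappa=\infty$.

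### 2.2 Standalone Training as a Baseline

For a set of architectures $\mathcal S\subset\mathcal A$, consider
$$P(\mathcal S):\qquad\min_w\ \|w\|^2\quad\text{s.t.}\quad h_{a,i}(w)\ge1\quad\forall\,a\in\mathcal S,\ i\le n.$$
A *KKT point* is a feasible $w$ that is a nonnegative combination of subgradients of its tight constraints. We study the rescaled weights $\hat w=w/(\log\frac1f)^{1/m}$, which define the same classifiers as $w$.

By Lyu & Li (2020), if $a$ is trained alone and its loss falls below one, then all limit points of $\hat w$ are KKT points of $P(\{a\})$. Non-adaptive search, which holds $\theta$ fixed (Li & Talwalkar, 2019), leads in the same way to $P(\mathcal A)$. Our question is where adaptive search falls between these two.

## 3 Geometry-Dependent Implicit Bias

### 3.1 Background on Loss Shares

Let $q_{a,i}=p_\theta(a)e^{-h_{a,i}}/f$ be the share of the loss due to $(a,i)$. Let $\pi_{e,o}=\sum_{a:a_e=o}\sum_iq_{a,i}$ be the share due to operation $o$ on edge $e$. Primes on time-dependent quantities denote derivatives in the time $\tau=\int_0^tf$. Then
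$$w'=\sum_{a,i}q_{a,i}v_{a,i},\qquad\underbrace{\theta'=\eta(\theta-\pi)}_{\text{GAEA}},\qquad\underbrace{z'=\eta(\theta-\pi)}_{\text{softmax}}.\tag{1}$$
The two updates have the same right-hand side, but only GAEA applies it to a bounded variable. Under GAEA, the integrals of an operation's share and of its probability therefore differ by at most $1/\eta$. Under softmax, an improbable operation can keep a constant share forever while its logit falls linearly in $\tau$.

### 3.2 GAEA Drops the Discarded Constraints

Call an operation *retained* if $\liminf\theta_{e,o}>0$. Call it *discarded* if $\theta_{e,o}\max\{1,\|w\|^{m-2}\}\to0$. In the setting of the next theorem, this just means $\theta_{e,o}\to0$ when $m\le2$, and $\theta_{e,o}=O(1/\log\frac1f)$ suffices for every $m$.

**Theorem 1.** *Under Assumption 1, suppose GAEA reaches $f<1/|\mathcal A|$. Then $f\to0$, and $\log(1/f)/\|w\|^m$ has a positive finite limit. Every limit point of $\hat w$ is a KKT point of $P(\prod_eO_e)$ for some sets $O_e$ that contain all retained operations and no discarded one. In particular, if all operations outside $a^*$ are discarded, every limit point is a KKT point of $P(\{a^*\})$.*

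The usual smoothed-margin argument needs every term of the loss to have margin about $\log(1/f)$ or more. Here that fails, because an improbable architecture may have very negative margin. We get around this using the joint DGF of weights and architecture. With $H(\theta)=\sum_{e,o}\theta_{e,o}\log(1/\theta_{e,o})$, set
$$R=\|w\|^2-\frac{2m}\eta H(\theta),\qquad\Gamma=\frac{R^{m/2}}{\|w\|^{2m}}\,\log\frac1{|\mathcal A|f}.\tag{2}$$
The contribution of improbable architectures cancels in $R'$, and $\Gamma$ turns out to be monotone. This also shows that the last case of the theorem occurs at every depth.

**Corollary 1.** *If $a^*$ uniquely maximizes the standalone margin $\gamma_a=\max_{\|u\|\le1}\min_ih_{a,i}(u)$, then from a nonempty open set of initializations GAEA has $f\to0$ and discards all operations outside $a^*$.*

### 3.3 Softmax and Barriers Keep Every Constraint

**Theorem 2.** *Let Assumption 1 hold with $m\ge2$, and run softmax or a mirror flow with $\kappa>0$. There is a constant $b>0$, depending only on the update and the size of the search space, with the following property. If at some time*
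$$f<e^{-\sqrt b\,\|w\|}\min_ap_\theta(a),\tag{3}$$
*then $f\to0$ and every limit point of $\hat w$ is a KKT point of $P(\mathcal A)$. If moreover $m\ge3$, then $\theta$ converges to an interior point. For softmax one can take $b=2\eta|E|$.*

Condition (3) asks that the supernet fit all architectures with some room to spare. For any interior $\theta$, however close to a vertex, it holds at all large multiples of a feasible point of $P(\mathcal A)$. From then on, adapting $\theta$ has no effect on the limiting margin problem.

### 3.4 An Exact Classification for Linear Supernets

Let $h_{a,i}(w)=\langle w,x_{a,i}\rangle$, so that architectures are feature maps sharing one linear classifier.

**Theorem 3.** *Suppose $\theta$ converges to the vertex $a^*$ and $P(\{a^*\})$ is feasible. Under a mirror flow:*

1. *If $\kappa=0$, then $\hat w$ converges to the solution of $P(\{a^*\})$.*
2. *If $0<\kappa<\infty$, then $\hat w$ converges to the optimal $w$ in*
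$$\min_{w,\xi}\ \|w\|^2+\frac\kappa\eta\|\xi\|^2\quad\text{s.t.}\quad\langle w,x_{a,i}\rangle\ge1-\sum_{e:\,a_e\ne a_e^*}\xi_{e,a_e}\quad\forall\,a,i.$$
3. *If $\kappa=\infty$ and $P(\mathcal A)$ is feasible, then $\hat w$ converges to its solution.*

*Under softmax, $\hat w$ converges to the optimal $w$ in*
$$\min_{w,\zeta}\ \|w\|^2+\frac1\eta\|\zeta\|^2\quad\text{s.t.}\quad\langle w,x_{a,i}\rangle\ge1-\sum_e(\zeta_{e,a^*_e}-\zeta_{e,a_e})\quad\forall\,a,i.$$

Thus the logits of discarded operations act as slack variables, and the architecture step-size sets the price of slack.

These limits are distinct. Take one example and two architectures with features $(1,0)$ and $(0,\frac12)$, starting from $w=0$ and uniform $\theta$. The gap $h_1-h_2$ has derivative $\pi_1-\pi_2/4$, which is positive while $\theta_1\ge\frac12$ and the gap is below $\log4$. Meanwhile $\theta_1$ increases while the gap is positive. So the gap eventually stays above $\log2$, and every method has $\theta_1\to1$. Theorem 3 gives the limit $(1,\frac{2\kappa}{\kappa+4\eta})$, with softmax behaving like $\kappa=\frac12$. This is the standalone solution only when $\kappa=0$.

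## 4 Sparsity and Generalization of GAEA

### 4.1 Convergence to a Single Architecture

Li et al. (2021) observed empirically that GAEA becomes sparse. We prove this for linear supernets with one simplex over an arbitrary finite set of architectures.

**Theorem 4.** *Let $|E|=1$. For almost every array of features $(x_{a,i})$, every $\eta>0$, and almost every initialization from which GAEA reaches $f<1/|\mathcal A|$, the parameters $\theta$ converge to a vertex $a^*$ and $\hat w$ converges to the solution of $P(\{a^*\})$.*

The loss condition is automatic if $P(\mathcal A)$ is feasible, since $(\log\frac1f)'\ge\|w'\|^2$ is then bounded below. This is generically the case when $d\ge n|\mathcal A|$.

### 4.2 A Separation in Test Error

Fix $D>n$. Let $x=ye_J\in\mathbb R^D$, where $y\in\{\pm1\}$ and $J\in\{1,\dots,D\}$ are uniform. The supernet has weights $w=(w_0,\dots,w_D)$ and predicts $h_{w,o}(x)=\langle w\odot w,\Phi_o(x)\rangle$, so $m=2$. Its two operations are
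$$\Phi_1(x)=(\mathbf 1^\top x,\,-x),\qquad\Phi_2(x)=\Big(0,\ \frac{\mathbf 1^\top x}{2D}\mathbf 1\Big),$$
the second being an average pooling. Initialize at $w=(\sqrt2,1,\dots,1)$ and $\theta=(\frac12,\frac12)$. Either architecture, trained alone, has zero test error at all times.

**Theorem 5.** *For every training set of size $n$ and every $\eta>0$, both GAEA and softmax have $f\to0$ and $\theta_1\to1$. At all sufficiently late times, the selected predictor $h_{w,1}$ has test error $0$ under GAEA and at least $1-n/D$ under softmax.*

So sparse architecture parameters and vanishing training loss do not make the shared weights safe to use, and tuning the softmax step-size does not help.

## 5 Conclusion

The geometry of the architecture update determines which predictor single-level search returns, in addition to how quickly it converges. GAEA removes discarded operations from the limiting margin problem, while softmax and barrier geometries keep them as soft or hard constraints. Our results are asymptotic and concern unregularized flows on the stochastic relaxation. They do not cover the mixture relaxation, Adam, or architectures of unequal depth. We also leave open whether Theorem 4 extends to several edges.

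## References

- G. Bender, P.-J. Kindermans, B. Zoph, V. Vasudevan, Q. Le. Understanding and simplifying one-shot architecture search. ICML, 2018.
- Y. Cai, K. Zhou, J. Wu, S. Mei, M. Lindsey, P. Bartlett. Implicit bias of gradient descent for non-homogeneous deep networks. ICML, 2025.
- Y. Freund, R. Schapire. Large margin classification using the perceptron algorithm. *Machine Learning*, 1999.
- S. Hu, S. Xie, H. Zheng, C. Liu, J. Shi, X. Liu, D. Lin. DSNAS: Direct neural architecture search without parameter retraining. CVPR, 2020.
- T. Jacobs, G. Montúfar. Implicit bias of mirror flow in homogeneous neural networks: Sparse and dense feature learning. arXiv:2605.19458, 2026.
- Z. Ji, M. Telgarsky. Characterizing the implicit bias via a primal-dual analysis. ALT, 2021.
- D. Kunin, A. Yamamura, C. Ma, S. Ganguli. The asymmetric maximum margin bias of quasi-homogeneous neural networks. ICLR, 2023.
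- J. Lee, I. Panageas, G. Piliouras, M. Simchowitz, M. Jordan, B. Recht. First-order methods almost always avoid strict saddle points. *Mathematical Programming*, 2019.
- L. Li, M. Khodak, M.-F. Balcan, A. Talwalkar. Geometry-aware gradient algorithms for neural architecture search. ICLR, 2021.
- L. Li, A. Talwalkar. Random search and reproducibility for neural architecture search. UAI, 2019.
- K. Lyu, J. Li. Gradient descent maximizes the margin of homogeneous neural networks. ICLR, 2020.
- H. Pham, M. Guan, B. Zoph, Q. Le, J. Dean. Efficient neural architecture search via parameter sharing. ICML, 2018.
- D. Soudry, E. Hoffer, M. S. Nacson, S. Gunasekar, N. Srebro. The implicit bias of gradient descent on separable data. *JMLR*, 2018.
- R. Wang, M. Cheng, X. Chen, X. Tang, C.-J. Hsieh. Rethinking architecture selection in differentiable NAS. ICLR, 2021.
- S. Xie, H. Zheng, C. Liu, L. Lin. SNAS: Stochastic neural architecture search. ICLR, 2019.
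- D. Xu, Y. Ye, C. Ruan. Understanding the role of importance weighting for deep learning. ICLR, 2021.
- R. Zhai, C. Dan, Z. Kolter, P. Ravikumar. Understanding why generalized reweighting does not improve over ERM. ICLR, 2023.
- P. Zhou, C. Xiong, R. Socher, S. Hoi. Theory-inspired path-regularized differential network architecture search. NeurIPS, 2020.

## A Proofs

### A.1 Preliminaries

Write
$$\rho=\|w\|,\qquad g=\log\tfrac1f,\qquad\Lambda=\log|\mathcal A|,\qquad C=\sum_{e,o}\pi_{e,o}\log\tfrac1{\theta_{e,o}}=\sum_{a,i}q_{a,i}\log\tfrac1{p_\theta(a)}.$$
Homogeneity gives $\langle v,w\rangle=mh_{a,i}(w)$ for $v\in\partial h_{a,i}(w)$, and $\partial h_{a,i}(rw)=r^{m-1}\partial h_{a,i}(w)$ for $r>0$ (Lyu & Li, 2020). Fix $B$ with $|h_{a,i}|\le B\rho^m$ and $\|v_{a,i}\|\le B\rho^{m-1}$. Then $g\le B\rho^m$.

The time $\tau$ ranges over $[0,\tau_\infty)$, and $\tau_\infty=\infty$ whenever $g$ is bounded above. If $m\le2$, then $w$ is bounded on bounded $\tau$-intervals, so $\tau_\infty=\infty$ always. A mirror flow reads
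$$\psi''(\theta_{e,o})\theta_{e,o}'=\eta\Big(\lambda_e-\frac{\pi_{e,o}}{\theta_{e,o}}\Big),\qquad\lambda_e=\frac{\sum_o\pi_{e,o}/(\theta_{e,o}\psi''(\theta_{e,o}))}{\sum_o1/\psi''(\theta_{e,o})}\ge0.\tag{4}$$
All differential relations below hold almost everywhere.

**Claim 1.** *Let $\mathcal E=\frac1\eta\|z'\|^2$ for softmax and $\mathcal E=\frac1\eta\sum\psi''(\theta_{e,o})\theta_{e,o}'^2$ for a mirror flow. Then*
$$h_{a,i}=g-\log\tfrac1{p_\theta(a)}+\log\tfrac1{q_{a,i}},\tag{5}$$
$$g'=\|w'\|^2+\mathcal E,\qquad\rho\rho'\ge m(g-C).\tag{6}$$
*Given $G>0$, put $c=mG/\rho^2$ and $\delta=\|w'-cw\|/(c\rho)$. Then*
$$\frac{\|w'\|^2}G=mc\delta^2+\frac{2m\rho'}\rho-\frac{m^2G}{\rho^2}.\tag{7}$$

*Proof.* Equation (5) restates the definition of $q$. The chain rule gives $g'=\|w'\|^2-\sum\pi_{e,o}(\log\theta_{e,o})'$, and the last term equals $\mathcal E$ by (1) or (4). Next, $\rho\rho'=m\sum q_{a,i}h_{a,i}\ge m(g-C)$ by (5). Expanding $\|w'-cw\|^2$ gives (7). ∎

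**Claim 2.** *Suppose that $\rho\to\infty$, that $g/\rho^m\to\gamma>0$, and that $\int^{\tau_\infty}c\delta^2<\infty$ for some continuous $G\sim g$. Call an interval $I$ a window if $\int_Ic=1$.*

1. *Every late time starts a window. On it, $\rho$ varies by a bounded factor, and $|I|\asymp\rho^{2-m}$.*
2. *Let $\varepsilon(\tau)\ge0$ have window averages tending to zero, and let $w^*$ be a limit point of $\hat w$. Then there are times $\tau_k\to\tau_\infty$ along which $\varepsilon\to0$ and $q\to\bar q$, with the following property. If $\mathcal S$ contains every architecture charged by $\bar q$, and $\log(1/p_\theta(a))=o(g)$ along $\tau_k$ for all $a\in\mathcal S$, then $w^*$ is a KKT point of $P(\mathcal S)$.*

*Proof.* We have $c\sim m\gamma\rho^{m-2}$ and $|(\log\rho)'|\le B\rho^{m-2}=O(c)$. Since $\rho\to\infty$, this gives $\int c=\infty$ and part 1.

Write $w^*=\gamma^{-1/m}u$ with $\|u\|=1$, and take windows $I_k$ starting at times along which $w/\rho\to u$. Since $\|(w/\rho)'\|\le c\delta$ and $\int_{I_k}c\delta\le(\int_{I_k}c\delta^2)^{1/2}\to0$, we have $w/\rho\to u$ uniformly on $I_k$. The average of $\delta^2+\varepsilon$ over $I_k$ tends to zero. So we can choose $\tau_k\in I_k$ at which (1) holds and along which $\delta^2+\varepsilon\to0$.

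Pass to a subsequence on which $q\to\bar q$ and $v_{a,i}/\rho^{m-1}\to\bar v_{a,i}$. The Clarke subdifferential has closed graph, so $\bar v_{a,i}\in\partial h_{a,i}(u)$. From $\delta\to0$ we get $m\gamma u=\sum\bar q_{a,i}\bar v_{a,i}$. Dividing (5) by $\rho^m$ shows that $h_{a,i}(u)\ge\gamma$ for $a\in\mathcal S$, with equality when $\bar q_{a,i}>0$. After rescaling, these are the KKT conditions at $w^*$. ∎

**Claim 3.** *Let $X_j$ be finitely many vectors for which the system $\langle V,X_j\rangle\ge1$ is feasible. Suppose that, as $\tau\to\infty$, the point $U(\tau)$ is within $o(1)$ of their convex hull and*
$$\|U\|^2-o(1)\le g/\tau\le\min_j\langle U,X_j\rangle+o(1).$$
*Then $\tau U/g$ converges to the minimum-norm solution of the system.*

*Proof.* Any limit point $U_*$ of $U$ lies in the hull and satisfies $\langle U_*,X_j-U_*\rangle\ge0$ for all $j$. It is therefore the minimum-norm point of the hull, which is nonzero by feasibility. Hence $g/\tau\to\|U_*\|^2$. The limit $U_*/\|U_*\|^2$ is feasible. It has minimum norm because every feasible $V$ satisfies $\langle V,U_*\rangle\ge1$. ∎

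### A.2 Results for Homogeneous Supernets

**Proof of Theorem 1.** Let $G=g-\Lambda$. It is nondecreasing, and eventually positive by hypothesis. By (1),
$$H'=\eta(H-C),\qquad0\le H\le\Lambda.\tag{8}$$
Combining this with (6), the terms in $C$ cancel:
$$R'\ge2m(g-C)-2m(H-C)\ge2mG.\tag{9}$$
If $g$ is bounded, then $\tau_\infty=\infty$ and (9) gives $R\to\infty$. If $g$ is unbounded, then $\rho\to\infty$ and again $R\to\infty$.

Once $G$ and $R$ are both positive they remain so. From then on, (7), (9) and $R\le\rho^2$ give
$$(\log\Gamma)'=\frac{G'}G+\frac{mR'}{2R}-\frac{2m\rho'}\rho\ \ge\ mc\delta^2-\frac{m^2G}{\rho^2}+\frac{m^2G}R\ \ge\ mc\delta^2.$$
Since $\Gamma\le G/\rho^m\le B$, it increases to a limit $\gamma>0$, and $\int c\delta^2<\infty$. As $R/\rho^2\to1$, we get $g/\rho^m\to\gamma$ and $f\to0$. So Claim 2 applies.

By (8), the average of $C$ over a window $I$ is at most
$$\Lambda\Big(1+\frac1{\eta|I|}\Big)=O(1+\rho^{m-2})=o(g).$$
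Similarly, $\pi_{e,o}=\theta_{e,o}-\theta_{e,o}'/\eta$ has window average $O(1+\rho^{m-2})\sup_I\theta_{e,o}$. This tends to zero for a discarded operation. We may therefore take
$$\varepsilon=\frac Cg+\sum_{(e,o)\text{ discarded}}\pi_{e,o}.$$

Let $O_e$ consist of the retained operations on edge $e$ and those with positive share under $\bar q$. It contains no discarded operation, and $\prod_eO_e$ contains every architecture charged by $\bar q$. For $o\in O_e$, either $\log(1/\theta_{e,o})$ is bounded, or it is at most $C/\pi_{e,o}=o(g)$ along $\tau_k$. Claim 2 completes the proof. ∎

**Proof of Corollary 1.** Let $u$ be a unit vector attaining $\gamma_{a^*}>0$. Take $w=ru$ with $r$ large, and then $\theta$ close enough to $a^*$. At this point $G>0$, $R>0$ and $\Gamma>\max_{a\ne a^*}\gamma_a$, and these conditions are open. By monotonicity, $\gamma>\gamma_a$ for all $a\ne a^*$. By (5), $\log p_\theta(a)\le(\gamma_a-\gamma+o(1))\rho^m$. Every operation outside $a^*$ thus has probability exponentially small in $\rho^m$. ∎

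**Proof of Theorem 2.** For softmax, (1) gives $|(\log\theta_{e,o})'|\le2\eta$. For $\kappa>0$, the function $s^2\psi''(s)$ is bounded below on $(0,1]$. The numerator of $\lambda_e$ in (4) is then bounded above. Its denominator is bounded below because some $\theta_{e,o}\ge1/|O|$. So (4) again bounds $|(\log\theta_{e,o})'|$. Let $b$ be $|E|$ times this bound.

Put $\Xi=\max_a\log(1/p_\theta(a))$ and $G=g-\Xi$. Then $|\Xi'|\le b$ and $C\le\Xi$, so (6) gives $G'\ge\|w'\|^2-b$ and $\rho\rho'\ge mG$. By (7), while $G>0$,
$$\Big(\log\frac G{\rho^m}\Big)'\ge mc\delta^2-\frac bG.\tag{10}$$

Condition (3) says that $G>\sqrt b\,\rho$, which forces $\rho$ to equal some $\rho_0>0$ at that time. While this inequality holds, $b/G\le G/\rho^2\le\rho'/(m\rho)$. Hence
$$\Big(\log\frac G\rho\Big)'\ge\Big(m-1-\frac1m\Big)\frac{\rho'}\rho\ge\frac{\rho'}{2\rho}>0.$$
So the inequality persists, and $G^2/\rho^2\ge b\rho/\rho_0$. This improves the bound on $b/G$ to $\rho_0\rho'/(m\rho^2)$, whose integral is at most $1/m$. Since $G/\rho^m\le B$, (10) shows that $G/\rho^m\to\gamma>0$ and $\int c\delta^2<\infty$.

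If $\rho$ were bounded, then $\tau_\infty=\infty$, contradicting $\rho'\ge m\sqrt b$. So $\rho\to\infty$, and $\rho'\ge mG/\rho=\Omega(\rho^{m-1})$. It follows that $\tau=O(\log\rho)$ for $m=2$, and that $\tau_\infty<\infty$ for $m\ge3$.

In both cases $\Xi=O(1+\tau)=o(g)$, so Claim 2 applies with $\varepsilon=0$ and $\mathcal S=\mathcal A$. For $m\ge3$, the function $\log\theta$ is Lipschitz on a bounded interval and so has a finite limit. ∎

### A.3 Results for Linear Supernets

Here $\tau_\infty=\infty$ and $\rho\le\rho(0)+B\tau$.

**Proof of Theorem 3.** We treat slack variables as extra coordinates, a standard device (Freund & Schapire, 1999). Let $\alpha=\frac1\tau\int_0^\tau q$, so that $w/\tau=\sum\alpha_{a,i}x_{a,i}+o(1)$. In each case we choose $U$ and $X_{a,i}$ with $U=\sum\alpha_{a,i}X_{a,i}+o(1)$ and apply Claim 3. Its lower bound on $g$ comes from integrating (6) and applying Jensen's inequality. Its upper bound comes from $g\le h_{a,i}+\log(1/p_\theta(a))$.

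*Softmax.* Let $\mathbf 1_a$ be the indicator of the operations of $a$. Take
$$U=\frac{(w,\ z/\sqrt\eta)}\tau,\qquad X_{a,i}=\big(x_{a,i},\ \sqrt\eta(\mathbf 1_{a^*}-\mathbf 1_a)\big).$$
The representation of $U$ follows from (1) and $\theta\to\mathbf 1_{a^*}$. The two bounds follow from $g'=\|(\tau U)'\|^2$ and $\log(1/p_\theta(a))=\langle z,\mathbf 1_{a^*}-\mathbf 1_a\rangle+o(1)$.

*Mirror flows.* Since $\theta_{e,a_e^*}$ is bounded below, integrating (4) for $o=a^*_e$ gives $\int_0^\tau\lambda_e=O(\tau)$. For $o\ne a_e^*$, let $\xi_{e,o}=\log(1/\theta_{e,o})\to\infty$. Define $k(\xi)=e^{-2\xi}\psi''(e^{-\xi})$ and $K(\xi)=\int_0^\xi k$, so that $k(\xi)$ and $K(\xi)/\xi$ both tend to $\kappa$. Equation (4) becomes $k(\xi_{e,o})\xi_{e,o}'=\eta(\pi_{e,o}-\lambda_e\theta_{e,o})$. As $\lambda_e\ge0$ and $\theta_{e,o}\to0$,
$$K(\xi_{e,o})=\eta\int_0^\tau\pi_{e,o}+o(\tau).\tag{11}$$
Also $\log(1/p_\theta(a))=\langle\xi,\mathbf 1_{a\setminus a^*}\rangle+o(1)$, where $\mathbf 1_{a\setminus a^*}$ indicates the operations of $a$ outside $a^*$.

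- If $0<\kappa<\infty$, take $U=(w,\sqrt{\kappa/\eta}\,\xi)/\tau$ and $X_{a,i}=(x_{a,i},\sqrt{\eta/\kappa}\,\mathbf 1_{a\setminus a^*})$. The representation of $U$ is (11), and $\mathcal E\ge(\kappa-o(1))\|\xi'\|^2/\eta$.
- If $\kappa=\infty$, then (11) gives $\xi=o(\tau)$. Take $U=w/\tau$ and $X_{a,i}=x_{a,i}$.
- If $\kappa=0$, take $U=w/\tau$ and only the vectors $x_{a^*,i}$.

In the last case it remains to show that $\int_0^\tau\pi_{e,o}=o(\tau)$ for $o\ne a_e^*$. Let $N=2B^2+1$. Since $\pi_{e,o}\le\theta_{e,o}e^{2B\rho}$, we have $\pi_{e,o}(s)=O(e^{-s})$ whenever $\xi_{e,o}(s)\ge Ns$. Apply (11) at the last time $s\le\tau$ with $\xi_{e,o}(s)\le Ns$, if there is one. This gives $\eta\int_0^\tau\pi_{e,o}\le K(N\tau)+o(\tau)=o(\tau)$. ∎

**Proof of Theorem 4.** Write $L_a=\sum_ie^{-h_{a,i}}$, so that $\pi_a=\theta_aL_a/f$ and $(\log\theta_a)'=\eta(1-L_a/f)$.

*Step 1: the limiting weights.* Each $P(\mathcal S)$ has at most one KKT point. By Theorem 1, the bounded continuous curve $\hat w$ has finitely many limit points, so it converges to the solution $w^*$ of some $P(\mathcal S)$.

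By Carathéodory's theorem, $w^*$ is a positive combination of linearly independent tight vectors, indexed by some $I\subset\mathcal S\times[n]$. These vectors determine $w^*$. Hence for almost every array, no pair $(a,i)\notin I$ has $\langle w^*,x_{a,i}\rangle=1$, as in Soudry et al. (2018). Normalize the coefficients to a distribution $\alpha$ on $I$, with marginal $\bar\theta$ on architectures. Then $u:=\sum\alpha_{a,i}x_{a,i}=w^*/\|w^*\|^2$.

*Step 2: the survivors.* By (9) and $g\asymp\rho$, we have $g\asymp\tau$. Moreover,
$$e^{-h_{a,i}}/f=\exp\big((1-\langle w^*,x_{a,i}\rangle+o(1))g\big).$$
Let $\mu_a=\min_i\langle w^*,x_{a,i}\rangle$. If $\mu_a>1$, then $(\log\theta_a)'\to\eta$, which is impossible. If $\mu_a<1$, then $\theta_a$ and $\pi_a$ are at most $\exp(-e^{\Omega(\tau)})$. The remaining architectures form the support $\mathcal T$ of $\bar\theta$, and the mass of $q$ outside $I$ is $e^{-\Omega(\tau)}$. If $|\mathcal T|=1$ we are done. We show that $|\mathcal T|\ge2$ occurs only for a null set of initializations.

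*Step 3: convergence of the shares.* Let $\tilde g=g-\langle u,w\rangle$, which is $o(\tau)$. On $I$ we have $\langle u,x_{a,i}\rangle=\|u\|^2$. So (6) and linear independence give, for some $c_0>0$,
$$\tilde g'\ge\|w'-u\|^2-e^{-\Omega(\tau)}\ge c_0\|q-\alpha\|^2-e^{-\Omega(\tau)}.$$
The time average of $\|q-\alpha\|^2$ therefore tends to zero. By (8), that of $C$ is at most $\Lambda+o(1)$. Thus there are arbitrarily late times with $\pi\ge\bar\theta/2$ and $C\le2\Lambda$. At these times, averaging (5) against $\alpha$ gives
$$\tilde g\le\sum_a\bar\theta_a\log\tfrac1{\theta_a}\le2C\le4\Lambda.$$
Hence $\int\|q-\alpha\|^2<\infty$. Since $\theta$ is bounded, solving (1) gives
$$\theta(\tau)=\int_0^\infty\eta e^{-\eta s}\pi(\tau+s)\,ds\to\bar\theta.$$
The log-ratios of $q$ on $I$ are then Lipschitz in $\tau$, so square-integrability implies $q\to\alpha$.

*Step 4: instability.* We adapt the argument for avoiding strict saddles (Lee et al., 2019) to a limit at infinity. Fix $a_0\in\mathcal T$ and use the coordinates $z_a=\log(\theta_a/\theta_{a_0})$, in which $z_a'=\eta(L_{a_0}-L_a)/f$. The Jacobian of $(w',z'_{\mathcal T})$ with respect to $(w,z_{\mathcal T})$ is a continuous function of $(q,\theta)$ near $(\alpha,\bar\theta)$. Call its value there $J_0$.

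For a perturbation $(\omega,\zeta)$, put $\ell_{a,i}=\zeta_a-\langle\omega,x_{a,i}\rangle$. To first order, $w'$ changes by $\operatorname{Cov}_\alpha(x,\ell)$, and $z'_a$ changes by $\eta(\zeta_a-\mathbb E_\alpha[\ell\mid a])$ plus a term independent of $a$. So $J_0$ is self-adjoint for the squared norm $\|\omega\|^2+\operatorname{Var}_\alpha(\zeta)/\eta$, with quadratic form
$$\operatorname{Var}_\alpha(\zeta)-\operatorname{Var}_\alpha(\ell).$$
Take $\zeta$ nonconstant on $\mathcal T$. By linear independence, we can choose $\omega$ with $\ell=0$ on $I$. Thus $J_0$ has a positive eigenvalue. Let $\nu$ be the smallest one.

For a small fixed $\epsilon_0$, let $Z_T$ be the closed set of states at time $T$ whose trajectories satisfy, for all $\tau\ge T$,
$$\rho\le(B+1)\tau,\qquad\|q-\alpha\|+\|\theta-\bar\theta\|\le\epsilon_0,\qquad z_a\le-\tau^2\quad(a\notin\mathcal T).$$
Every trajectory with limit $w^*$ lies in $Z_T$ at time $T$ for all large $T$. Take two trajectories from $Z_T$ and form the weighted difference
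$$Y=(\Delta w,\ \Delta z_{\mathcal T},\ e^{-N\tau}\Delta z_{\mathcal A\setminus\mathcal T}).$$
Along the segment joining the two states, $q$ and $\theta$ are normalized geometric means of their endpoint values, so they stay near $\alpha$ and $\bar\theta$. On this segment all derivatives of the vector field are $e^{O(\tau)}$. Those with respect to $z_a$, $a\notin\mathcal T$, carry a factor $O(\theta_a+\pi_a)$ and are therefore at most $e^{-\tau^2+O(\tau)}$.

Choose $\epsilon_0$ small, then $N$ large, then $T$ large. Use the norm above on the first two components of $Y$ and the Euclidean norm on the third. The mean value theorem gives
$$\|Y'-JY\|\le\tfrac\nu4\|Y\|,\qquad J=J_0\oplus(-N\,\mathrm{Id}).$$
Let $Y_+$ be the projection of $Y$ on the positive eigenspaces of $J$, and let $F=\|Y_+\|^2-\|Y-Y_+\|^2$. Whenever $F>0$,
$$F'\ge2\nu\|Y_+\|^2-\tfrac\nu2\|Y\|^2\ge\nu F.$$
But $Y=O(\tau)$, so $F(T)\le0$. Hence $Z_T$ meets each line parallel to a positive eigenvector at most once, and is null by Fubini's theorem. The time-$T$ flow map is a diffeomorphism onto its image, so the preimage of $Z_T$ is null too. A union over large integers $T$ and the finitely many $w^*$ completes the proof. ∎

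### A.4 The Separation

**Proof of Theorem 5.** Put $\epsilon=\frac1{2D}\le\frac14$, $u_j=w_j^2$ and $M=\epsilon\sum_{j\ge1}u_j$. The losses of the two architectures are
$$L_1=\sum_ie^{u_{J_i}-u_0},\qquad L_2=ne^{-M}.$$
Let $r_j=\sum_{i:J_i=j}q_{1,i}$ and $Q_o=\int_0^\tau\pi_o$. By (1),
$$(\log u_0)'=4\pi_1,\qquad(\log u_j)'=4(\epsilon\pi_2-r_j)\quad(j\ge1).$$
Thus $u_0=2e^{4Q_1}$, and every index absent from the sample has $u_j=U:=e^{4\epsilon Q_2}$. All $j\ge1$ have $u_j\le U$, so $\epsilon U\le M\le U/2$. Let $S=\max_iu_{J_i}$. A maximizing index has $r_j\ge\pi_1/n$, so $S\le Ue^{-4Q_1/n}$.

*Operation 1 always leads.* Initially $L_1<L_2$, and under both methods $\theta_1$ increases while this holds. At a first time with $L_1=L_2$, we would have $\pi_1=\theta_1\ge\frac12$ and $S+M\le u_0+\log n$. Since $u_0\ge2$ and $\epsilon\log n\le\frac12$, this would give
$$\Big(\log\frac{L_2}{L_1}\Big)'\ge4\pi_1u_0-4\epsilon\pi_2(S+M)>0,$$
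a contradiction. So $L_1<L_2$ and $\theta_1\ge\frac12$ throughout. If $Q_1$ were bounded, then $\pi_1\ge e^{-u_0}/(2f(0))$ would be bounded below, which is absurd as $\tau_\infty=\infty$. So $Q_1\to\infty$ and $S=o(U)$.

*A slowly discarded operation takes over the weights.* We claim that
$$\log\tfrac1{\theta_2}=O(1+Q_2)\quad\Longrightarrow\quad U\to\infty,\quad u_0\le\tfrac23U\text{ eventually},\quad\int(\theta_1-\pi_1)=\infty.\tag{12}$$
If $Q_2$ were bounded, then $\theta_2$, $L_2$ and hence $\pi_2$ would be bounded below, which is absurd. So $U\to\infty$ and $\log(1/\theta_2)=O(\log U)$. Whenever $u_0\ge\frac23U$, we then have
$$\pi_1/\pi_2\le\theta_2^{-1}e^{S-u_0+M}\le e^{-U/6+o(U)}.$$
At late such times, $(\log(u_0/U))'=4(\pi_1-\epsilon\pi_2)\le-\epsilon$. Therefore $u_0\le\frac23U$ eventually. This implies $Q_1\le\epsilon Q_2\le\tau/4$, and so $\int_0^\tau(\theta_1-\pi_1)\ge\tau/4$. This proves (12).

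*Softmax.* Here $(z_1-z_2)'=2\eta(\theta_1-\pi_1)\le2\eta\pi_2$, so the hypothesis of (12) holds. Its conclusions give $\theta_1\to1$ and $f\le L_2\to0$. They also give $u_0-u_j<0$ eventually for every unsampled index $j$. Architecture 1 therefore misclassifies at least a fraction $1-n/D$ of the distribution.

*GAEA.* Here $\int(\theta_1-\pi_1)\le1/\eta$ by (1), so the hypothesis of (12) fails. In particular, the decreasing function $\theta_2$ tends to zero. By (1) again, $Q_2\le\int_0^\tau\theta_2+1/\eta=o(\tau)$. Hence $Q_1\sim\tau$ and $u_0/U\to\infty$. So eventually $u_0>u_j$ for all $j\ge1$, and the test error is zero. Finally, $L_1\to0$, and $\pi_1\ge\frac12$ at arbitrarily late times. At those times $f\le2L_1$, and since $f$ is nonincreasing, $f\to0$. ∎
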